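# Signs vs. Margins: A Short Proof of $\mathcal H$-Consistency for One-vs-All Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels come from a linear multiclass model, one would like a surrogate risk minimizer to approach zero classification error. Zhang and Agarwal (2020) showed that the one-vs-all logistic surrogate achieves this over a class of 'shared' piecewise linear scoring functions. We give a proof in a few lines that uses only the signs of the scores and the bounded convergence theorem. It needs no auxiliary lemma or margin estimate, and it yields the same constant. The original proof takes the true model to be almost surely free of ties. We also prove the theorem when ties are broken by a fixed order of the labels, and show that it is false if they may be broken arbitrarily.

## 1 Introduction and Background

Let $(X,Y)$ be drawn from a distribution $D$ on $\mathcal X\times[n]$, where $\mathcal X\subseteq\mathbb R^d$ and $n>2$. A scoring function $\mathbf f:\mathcal X\to\mathbb R^n$ classifies $\mathbf x$ by choosing a label of highest score. One way to learn $\mathbf f$ is to minimize the one-vs-all logistic surrogate

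$$
\psi(y,\mathbf u)=\phi(u_y)+\sum_{k\ne y}\phi(-u_k),\qquad \phi(z)=\ln(1+e^{-z}), \tag{1}
$$

over a class $\mathcal F$. The question of $\mathcal H$-consistency is whether near-minimizers classify almost as well as the best model in a given class $\mathcal H$.

**One-vs-all surrogates and linear models.** Long and Servedio [2] showed that this can fail for linear scoring functions, even when the labels come from a linear model. Zhang and Agarwal [5, Theorem 2] restored consistency by introducing a piecewise linear class $\mathcal F_{\rm spwlin}$. Their proof is the only one we know of for this theorem, and it has two parts. The first shows that the optimal surrogate risk is zero, by choosing a margin threshold, rescaling the true scores by an explicit factor, and estimating the loss on each side of the threshold. The second bounds the 0-1 risk by the surrogate risk, using a lemma on the decision regions of $\mathcal F_{\rm spwlin}$.

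**Scaling arguments and reductions to binary problems.** The use of closure under scaling goes back to [2]. For other surrogates, Mao, Mohri and Zhong let the scale tend to infinity and apply dominated or monotone convergence [3, Theorem 12; 4, Theorem 3]. This is the shortest related argument we know, and we borrow its limit step. The observation that a multiclass mistake forces a mistake in some binary subproblem is standard in the study of output codes; see Allwein, Schapire and Singer [1].

**Our contributions.** We keep the two-part plan of [5], but obtain both parts from one condition: *all $n$ arguments of $\phi$ in (1) are positive*. Inserting the limit step of [3] into the proof in [5] would remove the threshold and the explicit scale. It would leave the lemma on decision regions and the bound on the loss in terms of the true-class margin. Working with signs removes these as well (Table 1). We use no property of the learned scoring function, and the only value of $\phi$ we compute is $\phi(0)$. The ingredients are familiar; our contribution is to show that the theorem needs nothing more. Separately, we settle two conventions for ties that the proof in [5] does not cover.

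Table 1: Steps in the original proof and their counterparts here.

| Step in [5] | This paper |
|---|---|
| Characterize the decision regions of every $\mathbf f\in\mathcal F_{\rm spwlin}$ | Not needed |
| Deduce that the top score is nonnegative, and sum over wrong labels | A mistake forces a wrong sign |
| Bound all $n$ terms of the loss through the true-class margin | Not needed |
| Choose a threshold and a scale, and split the expectation | One limit, as in [3] |

**Organization.** Section 2 fixes definitions, Section 3 states the main theorem, Section 4 treats ties, and Section 5 concludes. Appendix A contains the entire proof of the main theorem. Appendices B and C concern only ties.

## 2 Formal Definitions: Scoring Functions, Calibration, Realizability

**Scoring functions.** Let $\mathcal F_{\rm lin}$ consist of the maps $\mathbf g:\mathcal X\to\mathbb R^n$ with $g_k(\mathbf x)=\mathbf w_k^\top\mathbf x+b_k$. Let $\mathcal H_{\rm lin}$ consist of the classifiers $h$ for which some $\mathbf g\in\mathcal F_{\rm lin}$ satisfies $h(\mathbf x)\in\operatorname{argmax}_k g_k(\mathbf x)$ for all $\mathbf x$. The class introduced in [5] is

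$$
\mathcal F_{\rm spwlin}=\{\boldsymbol\mu\circ\mathbf g:\mathbf g\in\mathcal F_{\rm lin}\},\qquad \mu_k(\mathbf v)=v_k-\max_{j\ne k}v_j. \tag{2}
$$

In the *bias-free* versions of these classes, all $b_k$ are zero.

**Calibration.** We write $\mathrm{er}^{\psi}_D[\mathbf f]=\mathbf E[\psi(Y,\mathbf f(X))]$ and $\mathrm{er}^{0\text{-}1}_D[h]=\mathbf P(h(X)\ne Y)$. The risk of a class is the infimum of the risks of its members. The notation $\operatorname{argmax}\circ\mathbf f$ stands for any measurable choice of a highest-scoring label.

**Definition 1** (Calibration w.r.t. $\mathcal H$ [5]). *The pair $(\psi,\mathcal F)$ is calibrated w.r.t. $(\ell_{0\text{-}1},\mathcal H)$ for $D$ if some strictly increasing $\Gamma:\mathbb R_+\to\mathbb R_+$, continuous at $0$ with $\Gamma(0)=0$, satisfies*

$$
\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]-\mathrm{er}^{0\text{-}1}_D[\mathcal H]\le\Gamma\big(\mathrm{er}^{\psi}_D[\mathbf f]-\mathrm{er}^{\psi}_D[\mathcal F]\big)\qquad\text{for all }\mathbf f\in\mathcal F.
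$$

Functions of infinite surrogate risk impose no constraint.

**Realizability.** We use the following definition.

**Definition 2** ($\mathcal H_{\rm lin}$-realizability). *A distribution $D$ is $\mathcal H_{\rm lin}$-realizable if there is $\mathbf g^*\in\mathcal F_{\rm lin}$ such that, almost surely, $g^*_Y(X)>g^*_k(X)$ for all $k\ne Y$.*

The wording in [5] does not exclude ties, but the proof there rests on the assertion $\mathbf P(\mu_Y(\mathbf g^*(X))>0)=1$, which is exactly Definition 2. Realizability is read the same way in [3]. Section 4 shows that some restriction on ties is necessary. We assume no uniform margin, bounded support or finite moments.

## 3 Correct Signs Suffice for $\mathcal H_{\rm lin}$-Consistency

Say that $\mathbf u\in\mathbb R^n$ has *correct signs* for $y$ if

$$
u_y>0>u_k\qquad\text{for all }k\ne y,
$$

that is, if every argument of $\phi$ in (1) is positive. Such a vector predicts $y$, and its loss tends to zero when it is scaled up. Every other vector has loss at least $\ln2$. The map $\boldsymbol\mu$ gives the true scores correct signs, and the theorem follows.

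**Theorem 1** ($\mathcal H_{\rm lin}$-consistency over $\mathcal F_{\rm spwlin}$; Theorem 2 of [5]). *With or without bias terms, $(\psi,\mathcal F_{\rm spwlin})$ is calibrated w.r.t. $(\ell_{0\text{-}1},\mathcal H_{\rm lin})$ for every $\mathcal H_{\rm lin}$-realizable $D$. Specifically, every $\mathbf f\in\mathcal F_{\rm spwlin}$ satisfies*

$$
\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]-\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]\le\frac1{\ln2}\Big(\mathrm{er}^{\psi}_D[\mathbf f]-\mathrm{er}^{\psi}_D[\mathcal F_{\rm spwlin}]\Big). \tag{3}
$$

**Remark 1** (Other surrogates and models). With $\phi(0)$ in place of $\ln2$, the proof applies to any nonincreasing $\phi:\mathbb R\to\mathbb R_+$ with $\phi(0)>0$ and $\lim_{z\to\infty}\phi(z)=0$. This includes the hinge loss. Also, $\mathcal F_{\rm lin}$ may be replaced by any class of measurable scoring functions closed under positive scaling. Extensions of both kinds are mentioned without proof in [5].

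**Remark 2** (The best constant). A pairing argument, as in [1], improves $1/\ln2$ to $1/(2\ln2)$. If $u_k\ge u_y$ for some $k\ne y$, then

$$
\psi(y,\mathbf u)\ge\phi(u_y)+\phi(-u_y)=\ln(2+e^{u_y}+e^{-u_y})\ge2\ln2.
$$

This is optimal. For $Y\equiv1$ and $\mathbf g=(0,1/t,-t,\dots,-t)$ with $t>0$, the function $\boldsymbol\mu\circ\mathbf g$ always errs, and its loss tends to $2\ln2$ as $t\to\infty$.

## 4 Ties in the True Model

If the true scores tie with positive probability, scaling alone cannot drive their loss to zero. Under the usual convention of preferring the smallest label, the bias terms can break the ties.

**Theorem 2** (Ties broken by a fixed order). *Suppose that $Y=\min\operatorname{argmax}_k g^*_k(X)$ almost surely for some $\mathbf g^*\in\mathcal F_{\rm lin}$. If bias terms are allowed, then (3) holds for every $\mathbf f\in\mathcal F_{\rm spwlin}$.*

Any other fixed order is covered by relabeling. Unrestricted tie-breaking is different: the single function $\mathbf g=\mathbf 0$ then realizes every deterministic labeling. The next result shows that for finitely supported distributions, Definition 2 cannot be weakened at all.

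**Proposition 3** (Necessity on finite supports). *Let $D$ have finite support and deterministic labels. In the bias-free case, assume also that $X\ne\mathbf 0$ almost surely. If $(\psi,\mathcal F_{\rm spwlin})$ is calibrated w.r.t. $(\ell_{0\text{-}1},\mathcal H_{\rm lin})$ for $D$, then $D$ satisfies Definition 2.*

**Remark 3** (Arbitrary tie-breaking fails). Let $X$ be uniform on $\{-1,0,1\}$, with labels $1,2,1$ respectively. An affine function $g_1-g_2$ cannot be positive at $\pm1$ and negative at $0$. By Proposition 3, calibration fails.

**Remark 4** (Theorem 2 needs bias terms). Let $X$ be uniform on $\{-1,1\}$ and $Y\equiv1$. The smallest-label rule produces these labels from $\mathbf g^*=\mathbf 0$. No function $(w_1-w_2)x$ is positive at both points, so bias-free calibration fails.

## 5 Conclusion

The consistency theorem of Zhang and Agarwal holds because $\mathcal F_{\rm spwlin}$ contains a function with almost surely correct signs, together with its positive multiples. The rest of the class plays no role. With bias terms, the conclusion extends to true models that break ties in a fixed order.

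### Broader Impact

This work shortens the justification of an existing method and makes its assumptions explicit. It introduces no new algorithm or data.

# Appendix

## A Proof of Theorem 1

*Proof.* The function $\phi$ is positive and decreases to $0$, with $\phi(0)=\ln2$.

**Part 1.** If $\mathbf f(X)$ has correct signs for $Y$, it predicts $Y$. So on a mistake, some argument of $\phi$ in (1) is at most $0$, and the loss is at least $\ln2$. Hence $\mathrm{er}^{0\text{-}1}_D[\operatorname{argmax}\circ\mathbf f]\le\mathrm{er}^{\psi}_D[\mathbf f]/\ln2$.

**Part 2.** Let $\mathbf f^*=\boldsymbol\mu\circ\mathbf g^*$. Almost surely $Y$ is the unique maximizer of $\mathbf g^*(X)$, so by (2), $\mathbf f^*(X)$ has correct signs for $Y$. For $t>0$, each term of $\psi(Y,t\mathbf f^*(X))$ therefore lies in $[0,\ln2]$, and it tends to $0$ as $t\to\infty$. Since $t\mathbf f^*=\boldsymbol\mu\circ(t\mathbf g^*)\in\mathcal F_{\rm spwlin}$, bounded convergence gives $\mathrm{er}^{\psi}_D[\mathcal F_{\rm spwlin}]=0$.

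As $\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]=0$, this proves (3). $\square$

## B Proof of Theorem 2

*Proof.* Part 1 above holds for every distribution, and again $\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]=0$. It remains to show that $\mathrm{er}^{\psi}_D[\mathcal F_{\rm spwlin}]=0$.

Fix $s>0$. For $t>0$, define $\mathbf g^t\in\mathcal F_{\rm lin}$ by $g^t_k=tg^*_k-sk$, and put

$$
M_t=\mu_Y(\mathbf g^t(X))=\min_{k\ne Y}\Big\{t\big(g^*_Y(X)-g^*_k(X)\big)+s(k-Y)\Big\}.
$$

Almost surely, each gap $g^*_Y(X)-g^*_k(X)$ with $k\ne Y$ is nonnegative, and it vanishes only if $k>Y$. Thus $M_t\ge-sn$ for all $t$, and $M_t\ge s$ for all sufficiently large $t$ (depending on $X$).

For $k\ne Y$ we have $-\mu_k(\mathbf g^t(X))\ge g^t_Y(X)-g^t_k(X)\ge M_t$. All arguments of $\phi$ in the loss of $\boldsymbol\mu\circ\mathbf g^t$ are therefore at least $M_t$, and

$$
\mathrm{er}^{\psi}_D[\mathcal F_{\rm spwlin}]\le n\,\mathbf E\big[\phi(\min\{M_t,s\})\big]\longrightarrow n\phi(s)\qquad(t\to\infty)
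$$

by bounded convergence, with bound $\phi(-sn)$. Now let $s\to\infty$. $\square$

## C Proof of Proposition 3

*Proof.* Call $\mathbf g\in\mathcal F_{\rm lin}$ *generic* if its $n$ scores are distinct at every support point. The non-generic parameters form a finite union of hyperplanes; in the bias-free case, this uses $X\ne\mathbf 0$. So generic parameters are dense.

The risk $\mathrm{er}^{\psi}_D[\boldsymbol\mu\circ\mathbf g]$ is a finite sum of continuous functions of the parameters. Hence there are generic $\mathbf g^1,\mathbf g^2,\dots$ with $\mathrm{er}^{\psi}_D[\boldsymbol\mu\circ\mathbf g^j]\to\mathrm{er}^{\psi}_D[\mathcal F_{\rm spwlin}]$.

The labels are deterministic, so $\mathbf g=\mathbf 0$ shows that $\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]=0$. Calibration then forces the 0-1 risk of $\operatorname{argmax}\circ\boldsymbol\mu\circ\mathbf g^j$ to tend to $0$. This risk takes finitely many values, so it equals $0$ for some $j$.

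At each support point, $\boldsymbol\mu(\mathbf g^j(\mathbf x))$ has exactly one positive coordinate, located at the unique maximizer of $\mathbf g^j(\mathbf x)$. That maximizer is the predicted label, and hence the true label. So $\mathbf g^*=\mathbf g^j$ satisfies Definition 2. $\square$
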